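# Moment Matching for Square Descriptor Systems: A Determinant Criterion for Placing All Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real systems with $m$ inputs and $m$ outputs, proper or improper, we determine which $\nu$ poles and $\nu$ zeros can be given to a real model of McMillan degree $\nu$ that matches $\nu$ tangential moments. The poles and zeros may be repeated or infinite, provided that the poles avoid the zeros and the interpolation points. The answer is one scalar congruence for the determinant. It imposes no restriction if the plant is nonsingular at the interpolation points and fewer than $m$ directions are used at each of them. For $m\ge2$, one chain of directions per point and generic data, we also show that $2\nu(1-1/m)$ moments can be matched with all poles and zeros prescribed. This count is optimal up to an additive term $m$.

## I. Introduction

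### A. Context

Time-domain moment matching [1] describes the moments of a system through a Sylvester equation and yields a family of interpolants with a free gain. For systems with several inputs and outputs, the matching is tangential [2], [3], and the feedthrough matrix is a further free parameter [4]. Differential-algebraic interpolants are parametrised in [5].

Militaru, Jungheatu, Sperilă and Ionescu [6] recently combined centred realisations with a Möbius mapping. Their main theorem gives a family of order-$\nu$ models that match $\nu$ moments of a possibly improper scalar plant, in either time domain.

### B. Motivation

Following [7], the gain is used in [6] to place $\beta$ poles and $\gamma$ zeros, with $\beta+\gamma\le\nu$. These points must be distinct, the conditions for the zeros are only sufficient, and cancellations are not excluded. The multivariable case is left open. It is also listed as open in [8], which treats second-order systems.

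The multivariable results closest to ours answer different questions. Proposition 2.3 of [9] uses the gain to place zeros, each with multiplicity $m$. The theory in [10] constructs rational matrices from poles and zeros given together with their directions. The paper [11] characterises the possible pole-zero structures when no moments are imposed. We know of no criterion for prescribing all poles and all zeros of a multivariable moment-matching model at once.

### C. Contribution

We strengthen the main theorem of [6] for square plants of any size $m$. Throughout, the prescribed poles avoid the prescribed zeros and the interpolation points, and all data are closed under conjugation.

Theorem 3.1 gives a necessary and sufficient condition for matching $\nu$ moments with all $\nu$ poles and all $\nu$ zeros prescribed. It has no genericity assumption. It also shows that, if any solution exists, then the matrix version of the family in [6], with free feedthrough, contains a minimal one.

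In particular, let $m\ge2$, use one Jordan block per interpolation point as in [6], and let the plant be nonsingular at these points. Then the bound $\beta+\gamma\le\nu$ is replaced by $\beta=\gamma=\nu$, with arbitrary multiplicities.

This guarantee fails for $\nu+1$ moments (Proposition 3.2). For generic data and one Jordan block per point, Theorem 3.2 determines the largest possible number of moments up to an additive term $m$.

Our existence proofs linearise a determinantal map at a point where it vanishes. This idea comes from output-feedback pole placement [12]–[14]. The new step is to construct such points for two determinants that are coupled by interpolation conditions.

### D. Paper Structure

Section II collects definitions and three lemmas. Section III states the problem and the results, and Section IV gives an exact example. Section V concludes. The longer proofs are in the Appendix.

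## II. Preliminaries

### A. Notation

We write $\Lambda(S)$ for the spectrum of $S$ and $\mathbb R[z]_d$ for the real polynomials of degree at most $d$. A property is *generic* in a real vector space if it holds outside a proper algebraic subset.

For a tuple $w=(w_1,\dots,w_r)$ of nonnegative integers, put $|w|:=\sum_j w_j$. Let $\mathcal P_w$ be the space of real polynomial columns whose $j$th entry has degree at most $w_j$. Its dimension is $|w|+r$. If the columns of $T$ lie in $\mathcal P_w$, then $T[\infty]$ is the constant matrix whose $j$th row is the coefficient of $z^{w_j}$ in the $j$th row of $T$.

Given $S\in\mathbb R^{N\times N}$, put
$$\chi(z):=\det(zI-S),\qquad R(z):=(zI-S)^{-1}.$$
The symbol $\mathcal O$ denotes the real rational functions, or matrices of such functions, with no pole in $\Lambda(S)$. For $a,b\in\mathcal O$ and a divisor $\varphi$ of $\chi$, we write $a\equiv b\pmod\varphi$ if $(a-b)/\varphi\in\mathcal O$.

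### B. Centred Realisations and Möbius Mappings

Let $\mathbf G(\lambda)$ be a real rational $m\times m$ matrix, where $\lambda$ is the frequency variable of either time domain. Let $\lambda_0\in\mathbb R$ not be a pole of $\mathbf G$. A *centred realisation* $(A,B,C,D,E)_{\lambda_0}$ satisfies
$$\mathbf G(\lambda)=C(\lambda E-A)^{-1}B(\lambda_0-\lambda)+D.$$
As in [6], we use the variable $z=\mathfrak f(\lambda):=1/(\lambda-\lambda_0)$ and write $\widetilde{\mathbf G}(z):=\mathbf G(\lambda_0+1/z)$. If $A-\lambda_0E$ is invertible, substitution gives
$$\widetilde{\mathbf G}(z)=C(zI-\widetilde A)^{-1}\widetilde B+D,\qquad \begin{bmatrix}\widetilde A&\widetilde B\end{bmatrix}:=(A-\lambda_0E)^{-1}\begin{bmatrix}E&B\end{bmatrix}.$$
We take $A-\lambda_0E$ invertible and this state-space realisation minimal. This is always possible: start from a minimal realisation of $\widetilde{\mathbf G}$ and set $E=\widetilde A$, $A=I+\lambda_0\widetilde A$, $B=\widetilde B$.

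**Definition 2.1.** A real rational $m\times m$ matrix $\mathbf H$ has *type* $(p,q)$ if $\widetilde{\mathbf H}$ is proper, $\widetilde{\mathbf H}(\infty)$ is invertible, and the monic denominators and numerators in the Smith–McMillan form of $\widetilde{\mathbf H}$ have products $p$ and $q$.

The poles and transmission zeros of $\mathbf H$ are then the images under $\mathfrak f^{-1}$ of the roots of $p$ and $q$, with multiplicities. A root $z=0$ corresponds to $\lambda=\infty$. The McMillan degree is $\deg p=\deg q$, and
$$\det\widetilde{\mathbf H}=c\,q/p\quad\text{for some }c\in\mathbb R\setminus\{0\}.\tag{1}$$

**Remark 2.1.** Conversely, let $p,q$ be monic, coprime and of degree $\nu$. If $\widetilde{\mathbf H}$ is proper, has McMillan degree at most $\nu$ and satisfies (1), then $\mathbf H$ has type $(p,q)$. Indeed, (1) forces $p$ to divide the product of the denominators, which has degree at most $\nu$.

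**Definition 2.2.** Let $L\in\mathbb R^{m\times N}$ with $(L,S)$ observable, and let $\widetilde{\mathbf G}\in\mathcal O$. Then $\mathbf H$ *matches the $N$ moments of $\mathbf G$ at $(S,L)$* if
$$\widetilde{\mathbf H}\in\mathcal O\quad\text{and}\quad(\widetilde{\mathbf H}-\widetilde{\mathbf G})LR\in\mathcal O.$$

The *interpolation points* are the $\mu_i\in\mathbb C\cup\{\infty\}$ with $\mathfrak f(\mu_i)\in\Lambda(S)$. An eigenvector $g$ of $S$ for $\mathfrak f(\mu_i)$ gives the condition $\mathbf H(\mu_i)Lg=\mathbf G(\mu_i)Lg$. Jordan chains give the usual higher-order tangential conditions. For $m=1$, a block of size $n_i$ makes $\mathbf H-\mathbf G$ vanish to order $n_i$ at $\mu_i$, with the order at infinity measured in $1/\lambda$.

### C. Polynomial Matrices

For $M\in\mathbb R^{m\times N}$, let $\mathcal U_M$ be the unobservable subspace of $(M,S)$, and let $S_M$ be the map induced by $S$ on $\mathbb R^N/\mathcal U_M$. This map has at most $m$ Jordan blocks at each eigenvalue. Define
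$$\psi_M(z):=\prod_{\sigma\in\Lambda(S)}(z-\sigma)^{k_\sigma},\tag{2}$$
where $k_\sigma$ is the size of the smallest Jordan block of $S_M$ at $\sigma$ if there are $m$ such blocks, and $k_\sigma=0$ otherwise.

**Lemma 2.1.** There are a tuple $w$ and an $m\times m$ matrix $\Theta_M$, with columns in $\mathcal P_w$ and with $\Theta_M[\infty]$ invertible, such that:

a) $\det\Theta_M=\det(zI-S_M)$, and $\psi_M$ is the greatest common divisor of the entries of $\Theta_M$;

b) the map $(g,x)\mapsto\Theta_M(x+MRg)$ sends $\mathbb R^N\times\mathbb R^m$ onto $\mathcal P_w$, with kernel $\mathcal U_M\times\{0\}$.

*Proof.* Passing to the quotient, we may assume that $(M,S)$ is observable. Then $M(zI-S)^{-1}$ is a right coprime fraction. Write it as a left coprime fraction whose denominator $\Theta_M$ is row reduced, with row degrees $w$ and monic determinant. Denominators of coprime fractions of one matrix have the same nonunit invariant polynomials [15, Ch. 6]. This gives a) and $|w|=N$.

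The column $\Theta_M(x+MRg)$ is polynomial, and it lies in $\mathcal P_w$ because $x+MRg$ is proper. The map is injective by observability, and both spaces have dimension $N+m$. ∎

Let $T$ have its columns in $\mathcal P_w$. We call $T$ *regular* if $T[\infty]$ and all $T(z)$, $z\in\mathbb C$, have full column rank. More generally, let a monic real polynomial $\psi$ divide the first column of $T$, and obtain $T'$ by dividing that column by $\psi$. We call $T$ *$\psi$-regular* if $T[\infty]$ and all $T'(z)$ have full column rank.

Point a) below is a concrete form of Serre's general-position argument for sections of vector bundles; see [16].

**Lemma 2.2.** Let $r\ge2$, and let $T$ be a $\psi$-regular $r\times s$ matrix with columns in $\mathcal P_w$ (with $\psi=1$ if $s=0$).

a) If $s\le r-2$, then $[T,\ t]$ is $\psi$-regular for generic $t\in\mathcal P_w$.

b) If $s=r-1$, then $a\mapsto\det[a,\ T]$ maps $\mathcal P_w$ onto the multiples of $\psi$ in $\mathbb R[z]_{|w|}$.

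*Proof.* a) At each point of $\mathbb C\cup\{\infty\}$, evaluation maps the complexification of $\mathcal P_w$ onto $\mathbb C^r$. The columns $t$ that violate the rank condition at this point form a subspace of codimension $r-s\ge2$. The union of this one-parameter algebraic family of subspaces lies in a proper algebraic set.

b) Put $\kappa=\deg\psi$. The image lies in the stated space, which has dimension $|w|-\kappa+1$. If $\det[a,\ T]=0$, then $a=T'c$ for a rational column $c$. Since $T'$ has full column rank everywhere, $c$ is polynomial. Since $T[\infty]$ has full column rank and $a\in\mathcal P_w$, the functions $c_1/\psi,c_2,\dots,c_{r-1}$ are proper. So the kernel has dimension at most $\kappa+r-1$, and the image has dimension at least $|w|-\kappa+1$. ∎

The last lemma is the form of the linearisation idea of [12]–[14] that we need.

**Lemma 2.3.** Let $\Phi:\mathcal V\to\mathcal C$ be a polynomial map between finite-dimensional real vector spaces. Suppose that $\Phi(\Gamma_0)=0$ and that $d\Phi(\Gamma_0)$ has a right inverse $J$. For every $\tau\in\mathcal C$ and every sufficiently small $\varepsilon>0$, the iteration
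$$\Gamma_{i+1}=\Gamma_i+J\big(\varepsilon\tau-\Phi(\Gamma_i)\big)\tag{3}$$
converges geometrically to a solution of $\Phi(\Gamma)=\varepsilon\tau$.

*Proof.* Write $\Phi(\Gamma_0+Ju)=u+\rho(u)$. Since $\rho(0)=0$ and $d\rho(0)=0$, the map $\rho$ is $\frac12$-Lipschitz on some ball $\|u\|\le a$. With $\Gamma_i=\Gamma_0+Ju_i$, the iteration reads $u_{i+1}=\varepsilon\tau-\rho(u_i)$. This is a contraction of the ball when $\varepsilon\|\tau\|\le a/2$. ∎

## III. Main Results

### A. Problem Statement

Let $\mathbf G$ be as in Section II-B. Let $S\in\mathbb R^{N\times N}$ and $L\in\mathbb R^{m\times N}$ form an observable pair, with no interpolation point being a pole of $\mathbf G$. Fix $\nu\ge1$.

A pair $(p,q)$ of monic real polynomials of degree $\nu$ is *admissible* if $p$ is coprime to both $q$ and $\chi$. Given such a pair, we seek a real rational $\mathbf H$ such that:

A) $\mathbf H$ matches the $N$ moments of $\mathbf G$ at $(S,L)$;

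B) $\mathbf H$ has type $(p,q)$.

**Remark 3.1.** Objective B) fixes the McMillan degree and every pole and zero of the transfer matrix itself, so no cancellation can occur. The point $\lambda_0$ cannot be a pole, a zero or an interpolation point. This costs nothing, because $\lambda_0$ can be chosen after these finitely many points.

### B. Reduced-order Models for Moment Matching

We first record the family in which solutions will be found. For $m=1$ and $\Delta=D$, it is the family in the main theorem of [6]. Its state-space form is standard [1]–[4].

**Proposition 3.1.** The following statements hold.

a) The equation $E\Pi+BL=(A-\lambda_0E)\Pi S$ has a unique solution $\Pi$. With $W:=C\Pi+DL$, objective A) is equivalent to
$$\widetilde{\mathbf H}\in\mathcal O,\qquad(\widetilde{\mathbf H}L-W)R\in\mathcal O.\tag{4}$$

b) Let $K\in\mathbb R^{N\times m}$ and $\Delta\in\mathbb R^{m\times m}$, and suppose that $F:=S-KL$ has no eigenvalue in $\Lambda(S)$. Then the centred realisation
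$$(I+\lambda_0F,\ K,\ W-\Delta L,\ \Delta,\ F)_{\lambda_0}\tag{5}$$
defines a model $\mathbf H$ that fulfils objective A). Moreover,
$$\widetilde{\mathbf H}=(\Delta+WRK)(I+LRK)^{-1},\qquad\det(zI-F)=\chi\det(I+LRK).\tag{6}$$

*Proof.* See the Appendix. ∎

### C. Pole and Zero Constraints

Let $\chi_u$ be the characteristic polynomial of $S$ restricted to $\mathcal U_W$, and recall (2). We define the *obstruction polynomial*
$$\varphi:=\chi_u\,\psi_W.$$
It divides $\chi$ and depends only on $(W,S)$. Our main result is the following.

**Theorem 3.1.** In the setting of Section III-A, let $m\ge1$ and $N=\nu$, and let $(p,q)$ be admissible. The following are equivalent:

i) Some real rational $\mathbf H$ fulfils objectives A) and B).

ii) For some real $K$ and $\Delta$, the realisation (5) is minimal and fulfils objectives A) and B).

iii) There is a real $c\ne0$ such that
$$p\,\det\widetilde{\mathbf G}\equiv c\,q\pmod\varphi.\tag{7}$$

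*Proof.* See the Appendix. ∎

For $m=1$ we have $\varphi=\chi$, and the theorem is elementary. Its content lies in the case $m\ge2$, where $\varphi$ is often trivial.

**Corollary 3.1.** Let $N=\nu$, and let $\mathbf G(\mu_i)$ be nonsingular at every interpolation point.

a) If $S$ has at most $m-1$ Jordan blocks at each eigenvalue, then every admissible pair is attained by a minimal model (5) that fulfils objective A).

b) Suppose that $S$ has $m$ blocks of size $n_i$ at each $\mathfrak f(\mu_i)$, so that full matrix moments are matched. Then an admissible pair is attained if and only if, for some real $c\ne0$, the function $cq/p-\det\widetilde{\mathbf G}$ vanishes to order $n_i$ at each $\mathfrak f(\mu_i)$.

*Proof.* The plant itself satisfies (4). So an eigenvector $g$ of $S$ for $\mathfrak f(\mu_i)$ has $Wg=\mathbf G(\mu_i)Lg\ne0$. Hence $(W,S)$ is observable and $\chi_u=1$. By (2), $\varphi=1$ in case a), and $\varphi=\prod_i(z-\mathfrak f(\mu_i))^{n_i}$ in case b). ∎

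**Remark 3.2.** The matrix $S$ in [6] is nonderogatory, that is, it has one Jordan block per eigenvalue. It therefore meets the condition in a) for every $m\ge2$. Under the hypotheses of a), there is always a stable, minimum-phase model of order $\nu$ that matches the $\nu$ moments. Multiple poles at infinity are also placed exactly, whereas the example in [6] approximates them by distinct poles.

### D. Matching More Than $\nu$ Moments

Corollary 3.1 a) does not survive one additional moment.

**Proposition 3.2.** Let $m\ge2$, let $S$ be nonderogatory of size $N=\nu+1$, and let $(p,q)$ be admissible. There exist $L$ and $\mathbf G$ as in Section III-A, with every $\mathbf G(\mu_i)$ nonsingular, for which objectives A) and B) are incompatible.

*Proof.* See the Appendix. ∎

For $m\ge3$, generic data allow more moments. By (4), the plant enters the problem only through $W$. Conversely, every pair $(L,W)$ with $(L,S)$ observable comes from some plant, for instance from (5). We therefore regard $(L,W)\in\mathbb R^{m\times N}\times\mathbb R^{m\times N}$ as the data.

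**Theorem 3.2.** Let $m\ge2$ and $N>\nu$, and fix any nonderogatory $S\in\mathbb R^{N\times N}$.

a) Suppose that
$$N\le\nu+(m-2)\big(\lfloor\nu/m\rfloor+1\big).\tag{8}$$
Then generic data $(L,W)$ have the following property: for every admissible $(p,q)$, some real $\mathbf H$ of type $(p,q)$ satisfies (4).

b) Suppose that
$$N>2\nu(1-1/m)+m.\tag{9}$$
Then, for each admissible $(p,q)$, the data for which such an $\mathbf H$ exists lie in a proper algebraic set.

*Proof.* See the Appendix. ∎

**Remark 3.3.** The right-hand side of (8) is at least $2\nu(1-1/m)$. The two bounds thus differ by at most $m$, and by exactly $2$ when $m$ divides $\nu$. For $m=2$, point a) is empty, and the lower bound $N=\nu$ comes from Theorem 3.1, since $\varphi=1$ for generic $W$.

### E. Numerical Considerations

For $m\ge2$, the proof of Theorem 3.1 gives the following procedure.

1. Compute $W$ and $\varphi$, and test (7), which is linear in $c$. If the test fails, no solution exists.
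2. Build $\Gamma_0$ as in Part III of the proof. This takes one linear system and generic choices of vectors.
3. Run (3) for the map (11) with $\tau=(p,cq)$, and read off $K$ and $\Delta$ as in Part II.

For all sufficiently small $\varepsilon$, the iteration converges to an exact solution. The zero-placement iteration in [6], by contrast, may stop at a nonzero local optimum. A small $\varepsilon$ can, however, produce large gains or an ill-conditioned $\Delta$. We make no claim about conditioning, or about the error away from the interpolation points.

## IV. Numerical Example

Consider the continuous-time plant
$$\mathbf G(s)=\operatorname{diag}\Big(4(s^3+1),\ \frac4{(s+1)^2}\Big),$$
which has McMillan degree $5$ and a triple pole at infinity. Take $\lambda_0=0$, $N=\nu=3$, and interpolate at $\pm\mathrm j$ and $1$ with
$$S=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&1\end{bmatrix},\quad L=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},\quad\text{so that}\quad W=\begin{bmatrix}4&4&0\\-2&0&1\end{bmatrix}.$$

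Corollary 3.1 a) applies. We keep the triple pole at infinity and ask for a triple zero at $-1$. Thus $p=z^3$ and $q=(z+1)^3$, which makes six pole-zero constraints on a third-order model. One exact solution is
$$K=\begin{bmatrix}0&1\\-1&0\\0&1\end{bmatrix},\qquad\Delta=\begin{bmatrix}0&-1\\-1&2\end{bmatrix},$$
for which (5) gives
$$\mathbf H(s)=\begin{bmatrix}-4s^3+s^2-5s&-4s^2+5s-1\\ s^3-s^2+2s-1&s^2-2s+2\end{bmatrix},\qquad\det\mathbf H(s)=-(s+1)^3.$$
Both $\mathbf G(\mathrm j)$ and $\mathbf H(\mathrm j)$ send $(1,-\mathrm j)^\top$ to $(4-4\mathrm j,-2)^\top$. Both $\mathbf G(1)$ and $\mathbf H(1)$ fix $(0,1)^\top$.

To see the obstruction, match instead the full matrices $\mathbf G(\pm\mathrm j)$, so that $N=\nu=4$. Ask for a quadruple pole at infinity and a quadruple zero at $-a<0$. Since $\det\mathbf G(\mathrm j)=-8(1+\mathrm j)$, Corollary 3.1 b) requires $(a+\mathrm j)^4$ to be a real multiple of $1+\mathrm j$. A model therefore exists exactly when $a=\cot(\pi/16)$ or $a=\cot(5\pi/16)$.

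## V. Conclusion

For square plants and admissible pole-zero data, the determinant is the only obstruction to prescribing all poles and zeros of an order-$\nu$ model that matches $\nu$ moments. For $m\ge2$, nonderogatory $S$ and generic data, the attainable number of moments is $2\nu(1-1/m)$ up to an additive term $m$. The exact generic threshold, nonsquare plants and the choice of well-conditioned solutions are not settled here.

## Appendix

### Proof of Proposition 3.1

The equation for $\Pi$ is equivalent to $\widetilde A\Pi+\widetilde BL=\Pi S$. It has a unique solution because $\Lambda(\widetilde A)\cap\Lambda(S)=\emptyset$. From $\widetilde BL=(zI-\widetilde A)\Pi-\Pi(zI-S)$ we get
$$(\widetilde{\mathbf G}L-W)R=-C(zI-\widetilde A)^{-1}\Pi\in\mathcal O,$$
which proves a).

For (5) we have $\widetilde{\mathbf H}=\Delta+(W-\Delta L)(zI-F)^{-1}K\in\mathcal O$. Since $KL=(zI-F)-(zI-S)$,
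$$(\widetilde{\mathbf H}L-W)R=-(W-\Delta L)(zI-F)^{-1}\in\mathcal O.$$
Finally, (6) follows from $(zI-F)^{-1}K=RK(I+LRK)^{-1}$ and $\det(I+RKL)=\det(I+LRK)$. ∎

### Proof of Theorem 3.1

Clearly ii) implies i). Part I shows that i) implies iii), and Parts II–IV show that iii) implies ii).

Write $\psi:=\psi_W$. Let $(\Theta_L,w)$ and $(\Theta_W,w')$ be given by Lemma 2.1, so that $\det\Theta_L=\chi$ and $\det\Theta_W=\chi/\chi_u$. For $v=(g,x,y)$ in $V:=\mathbb R^\nu\times\mathbb R^m\times\mathbb R^m$, put
$$Pv:=\Theta_L(x+LRg),\qquad Qv:=\Theta_W(y+WRg).$$
The linear maps $P:V\to\mathcal P_w$ and $Q:V\to\mathcal P_{w'}$ are onto.

Set $U:=\Theta_W\widetilde{\mathbf G}\Theta_L^{-1}$, so that $\chi_u\det U=\det\widetilde{\mathbf G}$. The plant satisfies (4), and $\psi$ divides $\Theta_W$. Hence
$$Qv-UPv=\Theta_W\big(y-\widetilde{\mathbf G}x-(\widetilde{\mathbf G}L-W)Rg\big)\in\psi\,\mathcal O.\tag{10}$$
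Every constant unit vector has the form $Pv$, so (10) also shows that $U\in\mathcal O$.

**I) Necessity of (7).** Let $\mathbf H$ fulfil A) and B). By Lemma 2.1 b), each column of $\Theta_L^{-1}$ has the form $x+LRg$. Hence $(\widetilde{\mathbf H}-\widetilde{\mathbf G})\Theta_L^{-1}\in\mathcal O$, and so
$$\Theta_W\widetilde{\mathbf H}\Theta_L^{-1}\equiv U\pmod\psi.$$
Taking determinants and multiplying by $\chi_u$ gives $\det\widetilde{\mathbf H}\equiv\det\widetilde{\mathbf G}\pmod\varphi$. Together with (1), this is (7).

**II) Reduction to a determinantal equation.** Assume (7). For $\Gamma=(v_1,\dots,v_m)\in V^m$, collect the $g$-, $x$- and $y$-components as the columns of matrices $K_0$, $X$ and $Y$. Define
$$\Phi(\Gamma):=\big(\det P\Gamma,\ \chi_u\det Q\Gamma\big)=\big(\chi\det(X+LRK_0),\ \chi\det(Y+WRK_0)\big).\tag{11}$$
By (10), $\det Q\Gamma\equiv\det U\det P\Gamma\pmod\psi$. Thus $\Phi$ takes its values in the real vector space
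$$\mathcal C:=\{(a,b)\in\mathbb R[z]_\nu\times\mathbb R[z]_\nu:\ b\equiv a\det\widetilde{\mathbf G}\pmod\varphi\}.$$
Condition (7) says that $(p,cq)\in\mathcal C$.

It suffices to solve
$$\Phi(\Gamma)=\varepsilon\,(p,cq)\quad\text{for some real }\varepsilon\ne0.\tag{12}$$
Indeed, the coefficients of $z^\nu$ then give $\det X=\varepsilon$. Put $K=K_0X^{-1}$ and $\Delta=YX^{-1}$. Then $\det(zI-S+KL)=\chi\det(I+LRK)=p$, which is coprime to $\chi$. So (5) fulfils A), and (6) gives $\det\widetilde{\mathbf H}=cq/p$. By Remark 2.1, $\mathbf H$ has type $(p,q)$. Its McMillan degree is $\nu$, so (5) is minimal.

If $m=1$, use observability to choose $K$ with $\det(zI-S+KL)=p$, and take $\Gamma=(K,1,c)$. Then $\Phi(\Gamma)=(p,b)$, where $b-cq$ has degree less than $\nu$ and is divisible by $\varphi=\chi$. Hence (12) holds with $\varepsilon=1$.

From now on let $m\ge2$. By Lemma 2.3, it is enough to find $\Gamma_0$ such that $\Phi(\Gamma_0)=0$ and $d\Phi(\Gamma_0)$ maps onto $\mathcal C$.

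**III) Construction of $\Gamma_0$.**

*The first column.* By Lemma 2.1 a), the polynomial matrix $\Theta_W/\psi$ is nonzero at every point of $\mathbb C$ and invertible outside $\Lambda(S)$. We can therefore choose $y\in\mathbb R^m$ such that $t:=\Theta_Wy/\psi$ vanishes nowhere on $\mathbb C$. Put $v_1:=(0,0,y)$. Then $Pv_1=0$. The column $Qv_1=\psi t$ is $\psi$-regular, since $(Qv_1)[\infty]=\Theta_W[\infty]y\ne0$.

*The second column.* We find $v_2$ such that $Qv_2=t$ and $Pv_2$ is regular. Since $t\in\mathcal P_{w'}$, the set $\mathcal A:=\{v:Qv=t\}$ is a nonempty affine space. It is parallel to
$$\ker Q=\mathcal U_W\times\mathbb R^m\times\{0\}.$$
We claim that, for each $\sigma\in\Lambda(S)$, the affine map $v\mapsto(Pv)(\sigma)$ is not identically zero on $\mathcal A$. There are three cases.

- Suppose that $\psi(\sigma)=0$. Then (10) gives $U(\sigma)(Pv)(\sigma)=t(\sigma)\ne0$ for every $v\in\mathcal A$.

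- Suppose that $\Theta_L(\sigma)\ne0$. Then $(Pv)(\sigma)$ varies with the free component $x$.

- Suppose that $\psi(\sigma)\ne0$ and $\Theta_L(\sigma)=0$. Let $\Xi$ be the value at $\sigma$ of the polynomial matrix $\Theta_LLR$, so that $(Pv)(\sigma)=\Xi g$. Since $P$ is onto, $\Xi$ has rank $m$. Evaluating
$$\Theta_LLR\,(\sigma I-S)=\Theta_LL-(z-\sigma)\Theta_LLR$$
at $\sigma$ gives $\Xi(\sigma I-S)=0$. If $\Xi$ vanished on $\mathcal U_W$, its rows would give $m$ independent left eigenvectors of $S_W$ at $\sigma$. By (2), this would force $\psi(\sigma)=0$. Hence $(Pv)(\sigma)$ varies along $\ker Q$.

This proves the claim. Finitely many proper affine subspaces cannot cover $\mathcal A$. So some $v_2=(g,x,y')\in\mathcal A$ has $(Pv_2)(\sigma)\ne0$ for all $\sigma\in\Lambda(S)$. Small changes of $x$ preserve this property and keep $v_2$ in $\mathcal A$.

For $z\notin\Lambda(S)$, the value $(Pv_2)(z)$ vanishes only if $x=-LR(z)g$. The value $(Pv_2)[\infty]$ vanishes only if $x=0$. These values of $x$ lie in an algebraic subset of $\mathbb C^m$ of dimension at most one. Since $m\ge2$, a small real change of $x$ avoids them and makes $Pv_2$ regular.

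*The remaining columns.* The maps $P$ and $Q$ are onto. By Lemma 2.2 a), successive generic choices of $v_3,\dots,v_m$ ensure that
$$[Pv_2,Pv_3,\dots,Pv_m]\ \text{is regular},\qquad[Qv_1,Qv_3,\dots,Qv_m]\ \text{is $\psi$-regular}.\tag{13}$$
Put $\Gamma_0:=(v_1,\dots,v_m)$. Since $Pv_1=0$ and $Qv_1=\psi\,Qv_2$, we have $\Phi(\Gamma_0)=0$.

**IV) The differential.** The image of $d\Phi(\Gamma_0)$ lies in $\mathcal C$. Varying only $v_1$, in a direction $\delta\in V$, gives an element with first component
$$\det[P\delta,Pv_2,\dots,Pv_m].$$
By (13) and Lemma 2.2 b), this can be any polynomial in $\mathbb R[z]_\nu$.

Since $Pv_1=0$, varying only $v_2$ gives
$$\big(0,\ \chi_u\det[Qv_1,Q\delta,Qv_3,\dots,Qv_m]\big).$$
We have $|w'|=\nu-\deg\chi_u$. By (13) and Lemma 2.2 b), the second component can be any multiple of $\chi_u\psi=\varphi$ in $\mathbb R[z]_\nu$. These pairs are exactly the elements of $\mathcal C$ with zero first component.

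Hence $d\Phi(\Gamma_0)$ maps onto $\mathcal C$, and Lemma 2.3 yields (12). ∎

### Proof of Proposition 3.2

Take $L=e_1\ell$, where $e_1$ is the first unit vector and $\ell$ is a row with $(\ell,S)$ observable. Choose a real polynomial $q'$ of degree $\nu$ that is coprime to $pq\chi$. Let
$$\widetilde{\mathbf G}=\operatorname{diag}(q'/p,\ \widetilde{\mathbf G}_2),$$
where $\widetilde{\mathbf G}_2\in\mathcal O$ is proper and nonsingular on $\Lambda(S)$. Its McMillan degree can be arbitrarily large.

Suppose that $\mathbf H$ fulfils A) and B). By Lemma 2.1, $1/\chi=x+\ell Rg$ for some $x$ and $g$. So A) gives $p\widetilde{\mathbf H}e_1\equiv q'e_1\pmod\chi$. Both sides are polynomial columns of degree at most $\nu<\deg\chi$, so they are equal. Thus $\widetilde{\mathbf H}$ is finite and singular at each root of $q'$. This contradicts (1). ∎

### Proof of Theorem 3.2

Parts I–III prove point a), and Part IV proves point b).

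For a), the inequalities $N>\nu$ and (8) force $m\ge3$. Put $k=\lfloor\nu/m\rfloor$ and $r=2m-2$. Choose $w\in\{k,k+1\}^m$ with $|w|=\nu$. By (8), we can append $m-2$ entries from $\{0,\dots,k+1\}$ to obtain an $r$-tuple $\widehat w$ with $|\widehat w|=N$.

For $Z\in\mathbb R^{r\times N}$ and a polynomial row $u=\sum_iu_iz^i$ of length $r$, define
$$e_Z(u):=\sum_iu_iZS^i\in\mathbb R^{1\times N}.$$
Division by $zI-S$ shows that $uZR$ is polynomial if and only if $e_Z(u)=0$. Call $Z$ *good* if the following hold.

(G1) The map $e_Z$ sends the rows of degree at most $k$ onto $\mathbb R^{1\times N}$.

(G2) There are $m\times(m-1)$ matrices $X',Y'$ with columns in $\mathcal P_w$ such that $e_Z$ annihilates every row of $[Y',\ X']$, and both $a\mapsto\det[a,\ X']$ and $a\mapsto\det[a,\ Y']$ map $\mathcal P_w$ onto $\mathbb R[z]_\nu$.

**I) One good matrix exists.** For $s\in\mathcal P_{\widehat w}$, let $\bar s\in\mathcal P_w$ consist of its first $m$ entries. Choose $s_1,\dots,s_{r-1}\in\mathcal P_{\widehat w}$ successively and generically, and put $T:=[\bar s_m,\dots,\bar s_{r-1}]$, which has $m-2$ columns. By Lemma 2.2 a), the three matrices
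$$[s_1,\dots,s_{r-1}],\qquad Y':=[\bar s_1,\dots,\bar s_{m-1}],\qquad[\bar s_1,\ T]$$
are regular. The generic choices also make $[\bar s_1,\bar s_2,T]$ invertible at $z=0$.

By Lemma 2.2 b), some $s\in\mathcal P_{\widehat w}$ satisfies $\det[s_1,\dots,s_{r-1},s]=\chi$. Put $s_r:=s+t_1s_1+t_2s_2$ and $X':=[T,\ \bar s_r]$.

We claim that $X'$ is regular for generic $(t_1,t_2)\in\mathbb R^2$. At a point of $\mathbb C\cup\{\infty\}$ where $[\bar s_1,\bar s_2,T]$ is invertible, exactly one complex pair $(t_1,t_2)$ makes $X'$ lose rank. That pair depends rationally on the point. At each of the finitely many other points, the bad pairs lie in a proper affine subspace, because $[\bar s_1,\ T]$ is regular. All bad pairs therefore lie in a proper algebraic set, as claimed. Fix a real pair outside this set.

The matrix $\Omega:=[s_1,\dots,s_r]$ has determinant $\chi$, of degree $|\widehat w|$. It is thus row reduced, with row degrees $\widehat w$. Its rank is at least $r-1$ at every point, so $\chi$ is its only nonunit invariant polynomial. Since $S$ is nonderogatory, there are $\mathbb R[z]$-module isomorphisms
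$$\mathbb R[z]^{1\times r}/\mathbb R[z]^{1\times r}\Omega\ \cong\ \mathbb R[z]/(\chi)\ \cong\ \mathbb R^{1\times N},$$
where $z$ acts on the last space as right multiplication by $S$.

Let the rows of $Z_0$ be the images of the unit rows. The quotient map is then $e_{Z_0}$, so its kernel is generated by the rows of $\Omega$. The first $m$ of these rows form $[Y',\ X']$. Lemma 2.2 b) now gives (G2).

Since $\Omega$ is row reduced, $\deg(h\Omega)=\max_j(\deg h_j+\widehat w_j)$ for every polynomial row $h$. As all $\widehat w_j\le k+1$, the rows of degree at most $k$ in $\ker e_{Z_0}$ form a space of dimension
$$\sum_j(k+1-\widehat w_j)=r(k+1)-N.$$
This gives (G1), so $Z_0$ is good.

**II) A generic matrix is good.** On rows of degree at most $k$, the matrix of $e_Z$ is obtained by stacking $Z,ZS,\dots,ZS^k$. Select $N$ of its rows that are independent at $Z_0$. They are independent for generic $Z$, which gives (G1).

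In each row of $[Y',\ X']$, solve the equation $e_Z=0$ for the $N$ corresponding coefficients, and keep all other coefficients as in Part I. The degree bounds are preserved because $k\le w_j$. This produces matrices $X'(Z)$ and $Y'(Z)$ that are rational in $Z$ and agree at $Z_0$ with those of Part I.

Each surjectivity condition in (G2) is ensured by a minor that is rational in $Z$ and nonzero at $Z_0$. Hence (G2) also holds generically.

**III) Good data admit every admissible pair.** Delete the first rows of $L$ and $W$ to obtain $L'$ and $W'$. By Part II, the matrix
$$Z=\begin{bmatrix}L'\\-W'\end{bmatrix}$$
is good for generic $(L,W)$. Note that this condition does not involve $p$ or $q$.

Let $\mathcal V$ be the real vector space of pairs $(X,Y)$ of $m\times m$ matrices, with columns in $\mathcal P_w$, for which $(YL-XW)R$ is polynomial. Define
$$\Psi:\mathcal V\to\mathbb R[z]_\nu\times\mathbb R[z]_\nu,\qquad\Psi(X,Y):=(\det X,\det Y).$$
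By (G2), the pair $([0,\ X'],[0,\ Y'])$ lies in $\mathcal V$, and $\Psi$ vanishes there.

By (G1), applied row by row, any $a,b\in\mathcal P_w$ are the first columns of the two matrices in some element of $\mathcal V$. The derivative of $\Psi$ in the direction of that element is
$$\big(\det[a,\ X'],\ \det[b,\ Y']\big),$$
since all other terms contain a zero column. By (G2), the differential is onto.

Lemma 2.3 gives $(X,Y)\in\mathcal V$ with $\det X=\varepsilon p$ and $\det Y=\varepsilon q$, where $\varepsilon>0$. Put $\widetilde{\mathbf H}:=X^{-1}Y$. Since $\deg\det X=|w|$, the matrix $X[\infty]$ is invertible. So $\widetilde{\mathbf H}$ is proper, with McMillan degree at most $\nu$ and determinant $q/p$. By Remark 2.1, $\mathbf H$ has type $(p,q)$. Finally, $X^{-1}\in\mathcal O$ because $p$ is coprime to $\chi$, so (4) holds. This proves a).

**IV) The upper bound.** Fix an admissible pair $(p,q)$. We bound the dimension of the set of models of this type. The uniqueness step below is the classical fact that disjoint null and pole data, together with the value at infinity, determine a rational matrix [10].

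A polynomial matrix is in *Hermite form* if it is upper triangular, its diagonal entries are monic, and each off-diagonal entry has lower degree than the diagonal entry of its column. Every nonsingular polynomial matrix can be brought to this form by a unimodular left factor. The Hermite forms with a given determinant of degree $\nu$ have finitely many possible diagonals. For each diagonal, they have at most $(m-1)\nu$ free coefficients.

Let $\mathcal Y$ be the set of complex triples $(\widetilde{\mathbf H},X,Y)$ such that:

- $X$ and $Y^\top$ are Hermite forms with determinants $p$ and $q$;
- $\widetilde{\mathbf H}$ is proper, and $\det\widetilde{\mathbf H}$ is a nonzero constant multiple of $q/p$;
- $X\widetilde{\mathbf H}$ and $\widetilde{\mathbf H}^{-1}Y$ are polynomial.

For such a triple, $p\widetilde{\mathbf H}$ is polynomial of degree at most $\nu$. So $\mathcal Y$ is a constructible subset of a finite-dimensional coefficient space. Every model of type $(p,q)$ occurs in $\mathcal Y$: take for $X$ the denominator of a suitable left coprime fraction, and for $Y$ the numerator of a suitable right coprime fraction.

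The map $(\widetilde{\mathbf H},X,Y)\mapsto(\widetilde{\mathbf H}(\infty),X,Y)$ is injective on $\mathcal Y$. Indeed, for two triples with the same image,
$$\widetilde{\mathbf H}_1^{-1}\widetilde{\mathbf H}_2=(X\widetilde{\mathbf H}_1)^{-1}(X\widetilde{\mathbf H}_2)=(\widetilde{\mathbf H}_1^{-1}Y)(\widetilde{\mathbf H}_2^{-1}Y)^{-1}.$$
The middle expression has finite poles only at roots of $q$, and the last only at roots of $p$. These polynomials are coprime, and the value at infinity is $I$. Hence $\widetilde{\mathbf H}_1=\widetilde{\mathbf H}_2$. It follows that
$$\dim\mathcal Y\le m^2+2(m-1)\nu.$$

If (4) holds, then $W$ is the sum of the residues of $\widetilde{\mathbf H}LR$ at the points of $\Lambda(S)$. This sum is polynomial in $L$ and in the coefficients of $p\widetilde{\mathbf H}$. The solvable data $(L,W)$ therefore lie in a complex algebraic set of dimension at most
$$mN+m^2+2(m-1)\nu.$$
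By (9), this is less than $2mN$. Since real data are Zariski dense among complex data, point b) follows. ∎
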